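# Certifying causal effects from seeds and non-collider evidence under a random leak

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent confounders, effect estimates justified by conditional independence tests are not uniformly valid, even under faithfulness. We show that one random scalar restores validity for non-collider evidence, but not for collider evidence. An adversary chooses any acyclic causal model, with any latent variables. A binary treatment $Z$ is then replaced by a fair coin with an unknown probability $T$, which is drawn once from a density bounded by $1/\sigma$. We are given correct seeds stating that $Z$ affects neither a bounded witness $W$ nor finite-valued covariates $S$. From $N$ samples we construct an interval for the average effect on a bounded outcome $Y$ whose coverage, over $T$ and the sample, is at least $1-\delta$. No faithfulness, sparsity or parametric assumption is used. If $W\perp Y\mid S,Z$ and $W$ has strength $\kappa$ in every stratum, the length is $O\big(1/(\kappa\sigma^2\delta^2\sqrt N)\big)$. We prove that this order is optimal in all four parameters. For finite models with a binary outcome and pre-treatment covariates, we also prove a dichotomy. Root-$N$ intervals exist generically when there is non-collider evidence or a set separating $Z$ from $Y$. Otherwise every valid interval has constant length on average over nearby models with the same independences.

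## 1 Introduction

Constraint-based causal discovery draws causal conclusions from conditional independence (CI) relations [1]. One of its most useful inferences needs only three variables. Suppose that $Z$ cannot affect $W$, that $W$ is associated with $Z$, and that $W\perp Y\mid Z$. Under faithfulness, the association between $Z$ and $Y$ is then unconfounded [2, 3]. However, no sample size makes such inferences uniformly reliable, because a near-cancellation can hide a large bias [4]. Strong faithfulness excludes near-cancellations by assumption [5], but it often fails for randomly chosen parameters [6].

Lyu, Turcan, Zhang and Wilder [7] argue that some CI evidence deserves more trust than the rest. Their method, MosaCD, obtains seed orientations from a language model. It propagates them using *non-collider* evidence, where a variable is needed to separate two others, before it uses collider evidence. They support this ordering with experiments and with a stylized model in which tests err independently at fixed rates and the middle node controls all short paths. Two questions remain. Is non-collider evidence more reliable for real test statistics on arbitrary graphs? If so, how much can it certify from a seed?

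In this work, we answer both questions in a smoothed model. Everything is adversarial except one number, the probability with which the middle variable ignores its parents. In this model a seed and a non-collider certify the direction of an effect and also its size, at the parametric rate. The guarantees hold with high probability over that one number, not for each of its values.

Our contributions are:

1. We prove that, under a random leak at a finite-valued treatment, confounding bias times witness strength is at most a constant times the observed CI violation. The constant does not depend on the graph or on the latent variables (Theorem 5.1).
2. For binary treatments, bounded outcomes, finite-valued adjustment sets and correct seeds, we give finite-sample confidence intervals (Theorem 5.2). We determine their optimal length up to a constant factor (Theorem 5.5).
3. For finite models with binary treatment and outcome and pre-treatment covariates, we characterize the CI patterns that yield shrinking intervals. The classical collider rule for inferring a zero effect is not among them (Theorem 5.6).

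## 2 Related Work

**Effects from independence patterns.** The three-variable rule is due to Cooper [2]. Claassen and Heskes [8] express non-collider evidence as a disjunction of ancestral claims. Entner, Hoyer and Spirtes [3] give sound and complete rules for covariate selection under faithfulness. One rule certifies an adjustment set from non-collider evidence. The other infers a zero effect, either from a separating set or from collider evidence. Related tests of unconfoundedness appear in [9, 10]. The independence patterns that we use come from this literature. What we add is a quantitative guarantee that needs no faithfulness.

**Uniform validity.** Robins, Scheines, Spirtes and Wasserman [4] proved that faithfulness does not give uniform consistency. Positive results assume strong faithfulness [5], or $k$-triangle-faithfulness without latent confounders [11]. Jahn et al. [12] control false discoveries in linear Gaussian models without latent confounders, under a weak faithfulness condition. Zhao [13] studies how weak edges affect the length of honest intervals after discovery. Closest to our aim are Silva and Evans [14], who derive effect bounds from user-specified limits on faithfulness violations, and Bucur, Claassen and Heskes [15], who put a prior on the coefficients of a linear model. We restrict neither the confounding nor the functional form. In exchange, our guarantee averages over one scalar.

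**Random mechanisms.** That independences should survive changes of parameters is Pearl's stability principle [16]. Meek [17] showed that unfaithful discrete parameters have measure zero. Karlsson and Krijthe [18] use independently varying mechanisms to detect confounding across several environments. We use one environment and one random parameter, in the spirit of smoothed analysis [19]. Our analytic tool is the standard proof of sublevel-set estimates by Lagrange interpolation [20].

## 3 Preliminaries

**Notations.** A *model* is an acyclic structural causal model with independent noise terms and finitely many variables, any of which may be latent. We write $Y(z)$ for the value of $Y$ when $Z$ is set to $z$. For binary $Z$, the target is $\tau=E[Y(1)-Y(0)]$. A *seed* is a statement that one variable is not a descendant of another. For example, a known orientation $W\to Z$ gives the seed that $W$ is not a descendant of $Z$.

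The symbols $W,X,Y$ denote observed variables, or fixed functions of them, with values in $[0,1]$. Conditioning sets have a known finite range. We measure dependence by

$$\Delta(X,Y\mid S)=\sum_s P(S=s)^2\,\big|\mathrm{Cov}(X,Y\mid S=s)\big|.$$

It vanishes if $X\perp Y\mid S$, and the converse holds for binary $X,Y$. Hats denote plug-in estimates from $N$ i.i.d. samples.

For a treatment $Z$, put $p_s=P(S=s)$ and $u_{sz}=P(S=s,Z=z)$, and define

$$\gamma_{sz}=E[W\mid s,z]-E[W\mid s],\qquad \beta_{sz}=E[Y\mid s,z]-E[Y(z)\mid s].$$

Thus $\gamma$ is an observable association and $\beta$ is the unobservable confounding bias. For binary $Z$, the *adjusted effect* and the *strength* of the witness $W$ are

$$\tau_S=\sum_s p_s\big(E[Y\mid s,1]-E[Y\mid s,0]\big),\qquad \kappa=\min_{s,z}\,u_{sz}\,\big|\mathrm{Cov}(W,Z\mid s)\big|.$$

Cells of probability zero contribute zero to $\Delta$ and make $\kappa=0$.

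**Assumption 3.1 (Random leak).** The variable $Z$ takes $k$ values and has mechanism

$$K_T(z\mid \mathrm{pa})=(1-T)\,K(z\mid \mathrm{pa})+T/k .$$

The base mechanism $K$ and all other mechanisms are arbitrary. Given them, $T$ has a density on $[0,1]$ bounded by $1/\sigma$. It is drawn once, before the sample.

We observe neither $T$ nor which units leaked. Taking $T$ uniform on $[0,\sigma]$ changes the mechanism by at most $\sigma$.

The assumption also follows from the usual random-parameter argument for faithfulness, applied to $Z$ alone. Draw the mechanism of $Z$ uniformly from a $d$-dimensional convex body whose relative interior contains the uniform mechanism, such as the set of all conditional probability tables. In polar coordinates, the draw is $K_T$ with $K$ on the boundary and $T$ independent of $K$ with density $d(1-t)^{d-1}$. So the assumption holds with $\sigma=1/d$.

An interval $I$ is *honest* if $P(\tau\in I)\ge1-\delta$ for every model that satisfies the seeds and every distribution of $T$ allowed by Assumption 3.1. The probability is over $T$ and the sample.

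**Intuition.** The observed law is a mixture of an observational law and a randomized experiment. A CI violation is therefore a quadratic polynomial in $T$. If it is small at a random $T$, then it is probably small everywhere, including at points that define no probability distribution. At one such point the probability of $Z=z$ is formally zero, and the polynomial is proportional to witness strength times bias.

## 4 Method

The method takes the sample, the seeds, $\sigma$ and $\delta$ as input. Define

$$\eta=\sqrt{\frac{8}{\delta N}},\qquad U(X,Y\mid S)=\frac{114}{\sigma^2\delta^2}\Big(\hat\Delta(X,Y\mid S)+\frac4{\sqrt N}\Big).$$

**Step 1: Certify non-colliders.** Report that $Z$ is an ancestor of $X$, of $Y$ or of a member of $S$ if

$$\hat\Delta(X,Y\mid S)-2\eta>k\,U(X,Y\mid S,Z).$$

**Step 2: Propagate seeds.** Suppose that this report is made, and that $X$ and $S$ are known non-descendants of $Z$. Conclude that $Z$ is an ancestor of $Y$. Record that $Z$ and all its known non-descendants are non-descendants of $Y$. Repeat until nothing changes. On a chain $X_1\to X_2\to\dots\to X_n$, this can carry a seed on the first edge to all later edges.

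**Step 3: Certify effects.** Let $Z$ be binary. If $W$ and $S$ are known non-descendants of $Z$, form

$$I(W,S)=\hat\tau_S\pm\frac{2\eta+4U(W,Y\mid S,Z)}{(\hat\kappa-11\eta)_+},\qquad I_0(S)=0\pm\frac{4U(Z,Y\mid S)}{(\min_s\hat p_s-\eta)_+}.$$

The second interval needs only the seed for $S$. Both are intersected with $[-1,1]$, and a zero denominator gives all of $[-1,1]$.

**Step 4: Search.** Fix a list of $M$ tests and intervals in advance, and run each with $\delta/M$ in place of $\delta$. For each effect, intersect the intervals whose premises were established by the seeds or by Step 2.

## 5 Theoretical Analysis

We first prove that the method is correct. We then show that its intervals cannot be shortened by more than a constant factor, and that adding collider evidence does not make further intervals shrink.

### 5.1 Correctness

**Theorem 5.1.** Let $Z$ satisfy Assumption 3.1.

(a) If $W$ and $S$ are non-descendants of $Z$, then with probability at least $1-\delta$ over $T$,

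$$\sum_{s,z}u_{sz}^2\,|\gamma_{sz}|\,|\beta_{sz}|\ \le\ \frac{8k^2}{\sigma^2\delta^2}\,\Delta(W,Y\mid S,Z).$$

(b) If $X$, $Y$ and $S$ are non-descendants of $Z$, then with probability at least $1-\delta$ over $T$,

$$\Delta(X,Y\mid S)\ \le\ \frac{8k}{\sigma^2\delta^2}\,\Delta(X,Y\mid S,Z).$$

Part (a) does not assume that $W$ is a valid instrument. It may be confounded with $Y$ or affect $Y$ directly. Part (b) says that conditioning on a non-ancestor is unlikely to remove most of a dependence, however weak that dependence is.

**Theorem 5.2.** Let $Z$ satisfy Assumption 3.1, and let $N\ge1$.

(a) Step 1 makes a false report with probability at most $\delta$.

(b) For binary $Z$, the intervals $I(W,S)$ and $I_0(S)$ are honest under their stated seeds.

(c) Suppose that the seeds are correct and that Assumption 3.1 holds for every variable used as $Z$. Then all conclusions of Step 4 hold simultaneously with probability at least $1-\delta$.

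See Appendix B for the proofs.

**Remark 5.3.** Knowing $\sigma$ is unnecessary asymptotically. Run the method with both $\sigma$ and $\delta$ set to $1/\log N$. For every true $\sigma>0$, coverage then tends to one uniformly over models. By Theorem 5.5(a), the length at a fixed law with $\kappa>0$ and $W\perp Y\mid S,Z$ is of order $N^{-1/2}\log^4N$.

In linear models, a random noise variance can replace the leak. Below, $\mathrm{cov}(\cdot,\cdot\,;S)$ denotes partial covariance.

**Proposition 5.4.** Take a linear model with finite noise variances, possibly unbounded variables and any latent variables. Let $W$ and $S$ be non-descendants of $Z$. Let the noise variance of $Z$ be random, so that $\log\mathrm{cov}(Z,Z;S)$ has density at most $1/\sigma$, where $\sigma\le1$. Let $\theta$ be the total effect of $Z$ on $Y$, and let $\theta_S$ be the regression coefficient of $Y$ on $Z$ adjusted for $S$. With probability at least $1-\delta$,

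$$|\mathrm{cov}(W,Z;S)|\cdot|\theta_S-\theta|\le\frac{3}{\sigma\delta}\,|\mathrm{cov}(W,Y;S,Z)|.$$

### 5.2 The interval length is optimal

**Theorem 5.5.** There are absolute constants $C,c_0>0$ with the following properties.

(a) Let $Z$ be binary. At every observed law with $\kappa>0$, with probability at least $3/4$ the length of $I(W,S)$ is at most

$$C\min\Big\{1,\ \frac{\Delta(W,Y\mid S,Z)+N^{-1/2}}{\kappa\,\sigma^2\delta^2}\Big\}.$$

(b) Let $0<\rho\le1/4$, $\sigma\le1/2$ and $\delta\le1/32$, and let $T$ be uniform on $[0,\sigma]$. Take any interval that is honest under the seed that $W$ is not a descendant of $Z$. There is an unconfounded binary model $W\to Z\to Y$, with $\kappa\in[\rho/8,\rho/4]$ for $S=\emptyset$ and all $T\le\sigma$, in which with probability at least $1/2$ the length is at least

$$c_0\min\Big\{1,\ \frac1{\rho\,\sigma^2\delta^2\sqrt N}\Big\}.$$

See Appendix C for the proof. The polynomial dependence on $\delta$ is therefore unavoidable. Intervals can shrink uniformly on these models exactly when $\rho\sigma^2\delta^2\sqrt N\to\infty$. Letting $\sigma\to0$ recovers an impossibility of the kind proved in [4].

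### 5.3 Collider evidence does not certify effects

We now consider the covariate-selection setting of [3]. Let $G$ be a DAG on finite-valued variables, each with at least two values and some of them latent. The observed variables are a binary treatment $Z$, a binary outcome $Y$ and a set $V$ of covariates. The seeds state, correctly, that $Y$ is not an ancestor of $Z$ and that neither is an ancestor of a covariate.

Write $\perp_G$ for $d$-separation. Say that $G$ *has a certificate* if one of the following holds:

- (i) $W\perp_G Y\mid S\cup\{Z\}$ and $W\not\perp_G Z\mid S$, for some $W\in V$ and $S\subseteq V\setminus\{W\}$;
- (ii) $Z\perp_G Y\mid S$, for some $S\subseteq V$.

If (i) holds and (ii) fails, weak transitivity gives $W\not\perp_G Y\mid S$. So (i) is then precisely non-collider evidence at $Z$.

**Theorem 5.6.** In this setting:

(a) Suppose that $G$ has a certificate. For Lebesgue-almost all probability tables and every leak value $t<1$, Step 4 gives an honest interval of length $O_P(N^{-1/2})$. The list consists of all $I_0(S)$ and all $I(\mathbf 1\{W=w\},S)$.

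(b) Suppose that $G$ has no certificate. Fix any strictly positive tables, with effect $\tau$, and let $\sigma\le1/2$. There are $c>0$ and models $\mathcal M_\lambda$, $|\lambda|\le c$, that satisfy the seeds and have the following properties.

1. At each leak value, $\mathcal M_0$ has the same observed law as the given model. The effect in $\mathcal M_\lambda$ is $\tau+\lambda$.
2. At each leak value, every $\mathcal M_\lambda$ satisfies all observed CI relations entailed by $G$. If the given tables are faithful, it satisfies no others, for almost all $\lambda$ and leak values.
3. Let $\lambda$ be uniform on $[-c,c]$ and $T$ uniform on $[0,\sigma]$. For every $N$, every honest interval has length at least $c$ with probability at least $1-4\delta$.

See Appendix D for the proof.

**Remark 5.7.** The collider graph $W\to Z\leftarrow H\to Y$, with $H$ latent, has no certificate. Under faithfulness, its CI pattern implies $\tau=0$. Starting from faithful tables, almost every $\mathcal M_\lambda$ shows this pattern at almost every leak value, yet has effect $\lambda\neq0$. Collider evidence can thus be false with probability one. By contrast, Theorem 5.1(b) implies that exact non-collider evidence, measured by $\Delta$, is false with probability zero. This is a form of the asymmetry proposed in [7] that needs no model of test errors.

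## A Limitations

Assumption 3.1 cannot be checked from one dataset. Its form matters to the proof, and we make no claim for other perturbations, such as a shift of a logistic intercept. Seeds are assumed correct. The guarantees concern the tests of Section 4, which demand a margin, and not the separating sets recorded by unmodified PC.

The constants are not optimized, and we report no experiments. Searching over $M$ candidates multiplies the length bound by $M^2$. The strength $\kappa$ decreases as strata become numerous. Theorem 5.6 does not cover observed mediators, and its lower bound is an average over a segment of models.

## B Proofs for 5.1

**Lemma B.1 (Extrapolation from a random point).** Let $F_1,\dots,F_m$ be real quadratic forms on $\mathbb R^2$, and let $x_1,\dots,x_m\in[-1,1]^2$. Put

$$\Phi(t)=\sum_j|F_j(1-t,t)|,\qquad \Lambda=\sum_j|F_j(x_j)|.$$

Let $T$ have density at most $1/\sigma$ on $[0,1]$.

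(a) With probability at least $1-\delta$, $\Lambda\le8\Phi(T)/(\sigma\delta)^2$.

(b) If $\hat\Phi\ge0$ and $E[(\hat\Phi-\Phi(T))^2\mid T]\le\varepsilon^2$, then with probability at least $1-\delta/2$, $\Lambda\le114(\hat\Phi+\varepsilon)/(\sigma\delta)^2$.

*Proof.* Assume $\Lambda>0$. Fix $x>0$, and suppose that the closed set $A=\{t\in[0,1]:\Phi(t)\le x\}$ has measure $L>0$. Let $t_1=\min A$ and $t_3=\max A$. Let $t_2\in A$ be the first point at which $A\cap[0,t_2]$ has measure $L/2$. Consecutive points are at least $L/2$ apart, so

$$\sum_i\prod_{l\ne i}|t_i-t_l|^{-1}\le\frac{2+4+2}{L^2}.$$

Every quadratic form satisfies

$$F(\alpha_0,\alpha_1)=\sum_{i=1}^3F(1-t_i,t_i)\prod_{l\ne i}\frac{\alpha_1(1-t_l)-\alpha_0t_l}{t_i-t_l},$$

because both sides agree at the three pairwise non-proportional points $(1-t_i,t_i)$. On $[-1,1]^2$, each numerator has absolute value at most one. Applying this to $F_j(x_j)$ and summing over $j$ gives $\Lambda\le8x/L^2$. Hence

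$$P(\Phi(T)\le x)\le\sigma^{-1}\sqrt{8x/\Lambda}.\tag{1}$$

Taking $x=\Lambda\sigma^2\delta^2/8$ proves (a).

For (b), the event $\hat\Phi+\varepsilon\le x$ is empty if $x<\varepsilon$. If $x\ge\varepsilon$, Chebyshev's inequality bounds its probability given $T$ by $\min\{1,4x^2/\Phi(T)^2\}$. By (1), the expectation of this bound is at most

$$\int_0^1P\big(\Phi(T)\le2xv^{-1/2}\big)\,dv\le\frac4\sigma\sqrt{\frac x\Lambda}\int_0^1v^{-1/4}\,dv=\frac{16}{3\sigma}\sqrt{\frac x\Lambda}.$$

For $x=\Lambda\sigma^2\delta^2/114$, this is at most $\delta/2$. ∎

**Lemma B.2 (Estimation error).** For a quantity $\Delta(X,Y\mid D)$, let $\mathcal E$ be the Euclidean norm of the errors in the empirical means of $\phi\,\mathbf 1\{D=d\}$, over all $d$ and $\phi\in\{1,X,Y,XY\}$. Then

$$E\mathcal E^2\le4/N,\qquad|\hat\Delta-\Delta|\le2\mathcal E.$$

For $\Delta(W,Y\mid S,Z)$ with $Z$ binary, also $|\hat\kappa-\kappa|\le11\mathcal E$. If moreover $\kappa,\hat\kappa>0$, then $|\hat\tau_S-\tau_S|\le2\mathcal E/\kappa$.

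*Proof.* For each $\phi$, the variances sum to at most $\sum_dP(D=d)/N=1/N$. This gives the first claim.

Write $m_\phi(d)$ for the means. Then $\Delta=\sum_d|m_1m_{XY}-m_Xm_Y|$. Each vector $m_\phi$ or $\hat m_\phi$ has Euclidean norm at most one. By Cauchy–Schwarz, $|\hat\Delta-\Delta|$ is at most the sum of the four norms $\|\hat m_\phi-m_\phi\|$, which is at most $2\mathcal E$.

For the other claims, we use that $0\le x'\le u'$ and $u,u'>0$ imply

$$|x'/u'-x/u|\le(|x'-x|+|u'-u|)/u.\tag{2}$$

The errors in $E[WZ\mid s]$, $E[W\mid s]$ and $E[Z\mid s]$ are thus at most $3\mathcal E/p_s$, $4\mathcal E/p_s$ and $3\mathcal E/p_s$. So the error in $\mathrm{Cov}(W,Z\mid s)$ is at most $10\mathcal E/p_s$. Covariances are at most $1/4$ in absolute value, so each term in the minimum defining $\kappa$ has error at most $10\mathcal E+\mathcal E/4$. If $p_s=0$ or $\hat p_s=0$, the true and estimated terms both lie in $[0,\mathcal E/4]$.

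Finally, let $u=\min u_{sz}$. There are at most $1/(2u)$ strata, and $\kappa\le u/4$. By (2),

$$|\hat\tau_S-\tau_S|\le\sum_s|\hat p_s-p_s|+\sum_{s,z}p_s\frac{2\mathcal E}{u}\le\frac{5\mathcal E}{u}\le\frac{2\mathcal E}\kappa.\qquad∎$$

**Proof of Theorem 5.1.** Condition on everything in the model except $T$. Let $\omega$ collect the noise terms of all variables other than $Z$. The non-descendants of $Z$ and the variables $Y(z)$ are functions of $\omega$. So is $\pi_z=K(z\mid\mathrm{pa})$. At leak value $t$,

$$E\big[\phi(W,Y)\mathbf 1\{S=s,Z=z\}\big]=p_s\,E\big[\big((1-t)\pi_z+t/k\big)\,\phi(W,Y(z))\mid s\big].\tag{3}$$

For real $\alpha_0,\alpha_1$, put $\Pi=\alpha_0\pi_z+\alpha_1/k$ and define the quadratic form

$$F_{sz}(\alpha_0,\alpha_1)=p_s^2\Big(E[\Pi\mid s]\,E[\Pi WY(z)\mid s]-E[\Pi W\mid s]\,E[\Pi Y(z)\mid s]\Big).$$

By (3), $\Phi(t)=\sum_{s,z}|F_{sz}(1-t,t)|$ equals $\Delta(W,Y\mid S,Z)$ at leak value $t$.

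The form does not change when constants are added to $W$ or $Y(z)$, so we may center both within stratum $s$. Put

$$r_{sz}=\mathrm{Cov}(\pi_z,W\mid s),\qquad r'_{sz}=\mathrm{Cov}(\pi_z,Y(z)\mid s).$$

At the point $x_{sz}=(1/k,-E[\pi_z\mid s])$ we have $E[\Pi\mid s]=0$. Therefore

$$F_{sz}(x_{sz})=-p_s^2\,r_{sz}r'_{sz}/k^2 .$$

On the other hand, (3) gives $u_{sz}\gamma_{sz}=(1-t)p_sr_{sz}$ and $u_{sz}\beta_{sz}=(1-t)p_sr'_{sz}$. With $\Lambda=\sum|F_{sz}(x_{sz})|$, which does not depend on $t$, we obtain for every $t$

$$\sum_{s,z}u_{sz}^2|\gamma_{sz}\beta_{sz}|\le k^2\Lambda.\tag{4}$$

Lemma B.1(a) proves (a).

For (b), use the same forms with $X$ in place of $W$. Now $Y(z)=Y$, and $F_{sz}(0,1)=p_s^2\,\mathrm{Cov}(X,Y\mid s)/k^2$. Taking every $x_{sz}=(0,1)$ gives $\Lambda=\Delta(X,Y\mid S)/k$, and Lemma B.1(a) applies again. ∎

**Proof of Theorem 5.2.** By Lemma B.2, Lemma B.1(b) applies with $\varepsilon=4/\sqrt N$. So in each case below, $\Lambda\le U$ with probability at least $1-\delta/2$. By Markov's inequality, the relevant error satisfies $\mathcal E\le\eta$ with probability at least $1-\delta/2$. We work on the intersection of these two events.

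(a) If the report would be false, then $X,Y,S$ are non-descendants of $Z$, and $\Lambda=\Delta(X,Y\mid S)/k$. Hence

$$\hat\Delta(X,Y\mid S)-2\eta\le\Delta(X,Y\mid S)\le kU(X,Y\mid S,Z),$$

and no report is made.

(b) For $I(W,S)$, we may assume $\hat\kappa>11\eta$. Then $\kappa\ge\hat\kappa-11\eta>0$. We have

$$u_{sz}^2|\gamma_{sz}|=p_su_{sz}|\mathrm{Cov}(W,Z\mid s)|\ge p_s\kappa.$$

So (4) with $k=2$ gives

$$|\tau_S-\tau|\le\sum_{s,z}p_s|\beta_{sz}|\le4\Lambda/\kappa\le4U/\kappa.$$

Adding $|\hat\tau_S-\tau_S|\le2\eta/\kappa$ shows that $\tau\in I(W,S)$.

For $I_0(S)$, every observed moment is linear and homogeneous in $(1-t,t)$. So $p_s^2\,\mathrm{Cov}(Z,Y\mid s)=F_s(1-t,t)$ for a quadratic form $F_s$. At $t=1$ the treatment is a fair coin, and

$$F_s(0,1)=p_s^2\,E[Y(1)-Y(0)\mid s]/4.$$

With $\Lambda=\sum_s|F_s(0,1)|$, we get $|\tau|\min_sp_s\le4\Lambda\le4U$. Since $\min_sp_s\ge\min_s\hat p_s-\eta$, it follows that $\tau\in I_0(S)$.

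(c) Say that a test fails if it makes a false report. Say that an interval fails if its premises are true and it misses its target. By (a), (b) and a union bound, nothing fails with probability at least $1-\delta$. On that event, each use of Step 2 is correct by induction, since ancestry is transitive and acyclic. So every interval that is used has true premises and covers its target. ∎

**Proof of Proposition 5.4.** The variable $Y_0=Y-\theta Z$ does not involve the noise term of $Z$. Neither do $W$ and $S$. Hence

$$r=\mathrm{cov}(W,Z;S),\qquad b=\mathrm{cov}(Z,Y_0;S),\qquad h=\mathrm{cov}(W,Y_0;S)$$

do not depend on its variance. With $v=\mathrm{cov}(Z,Z;S)$, we have $\theta_S-\theta=b/v$ and $\mathrm{cov}(W,Y;S,Z)=h-rb/v$.

Put $\epsilon=\sigma\delta/3$. The claim fails only if $rb\ne0$ and $|hv/(rb)-1|<\epsilon$. This confines $\log v$ to an interval of length $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$, which has probability at most $\delta$. ∎

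## C Proofs for 5.2

Both lower bounds use the next two lemmas, in which $Z$ and $Y$ are binary. The first is the construction behind the sharpness of Manski's bounds [21].

**Lemma C.1 (Realizing a pair of tables).** Let $p(v)$, $f(z,y\mid v)$ and $g(y\mid z,v)$ be probability tables with $f(z,y\mid v)\le g(y\mid z,v)$. There is a model satisfying the seeds of Section 5.3 in which $P(Y(z)=y\mid v)=g(y\mid z,v)$, and whose observed law at leak value $t$ is

$$p(v)\big[(1-t)f(z,y\mid v)+\tfrac t2\,g(y\mid z,v)\big].\tag{5}$$

*Proof.* Use one latent variable $(V^*,Z^*,Y_0,Y_1)$. Draw $V^*\sim p$, and then $(Z^*,Y_{Z^*})\sim f(\cdot\mid V^*)$. For the value $z\ne Z^*$, draw $Y_z$ with probabilities proportional to $g(y\mid z,V^*)-f(z,y\mid V^*)$. Then $Y_z$ has law $g(\cdot\mid z,V^*)$ given $V^*$. Set $V=V^*$, let the base mechanism of $Z$ copy $Z^*$, and set $Y=Y_Z$. ∎

**Lemma C.2 (Two explanations of one law).** Let $\sigma\le1/2$ and $0<q\le c$, and let $J\subseteq[0,\sigma]$ be an interval. Let $Q_{t,\lambda}$ be observed laws for $t\in J$ and $|\lambda|\le c$. Suppose that, for each $|\mu|\le2c$ and each sign, some model satisfies the seeds and has these two properties:

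- its effect is $\tau_0+\mu$;
- for $t\in J$ with $\lambda=\mu\pm(1-t)q\in[-c,c]$, its $N$-sample law at leak value $t$ is within total variation $\zeta$ of $Q_{t,\lambda}^{N}$.

Draw $t\in J$ and $\lambda\in[-c,c]$ uniformly, and sample from $Q_{t,\lambda}$. Then an honest interval has length at least $q$ with probability at least $1-4\delta\sigma/|J|-2\zeta$.

*Proof.* Fix a sign, and apply honesty with $T$ uniform on $[0,\sigma]$. Given $T\in J$, each model has its effect missed with probability at most $\delta\sigma/|J|$. Average this bound over $\mu\in[-2c,2c]$.

For each $t$, the values $\mu=\lambda\mp(1-t)q$ with $|\lambda|\le c$ fill half of that range. So under $Q_{t,\lambda}$, the point $\tau_0+\lambda\mp(1-t)q$ is missed with average probability at most $2\delta\sigma/|J|+\zeta$. Take a union bound over the two signs. The two points are $2(1-t)q\ge q$ apart. ∎

**Proof of Theorem 5.5.** (a) Put $a=(\Delta+N^{-1/2})/(\sigma\delta)^2$. With probability at least $3/4$, we have $\mathcal E\le4/\sqrt N$. Then Lemma B.2 gives

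$$U\le1368a,\qquad\eta\le3a,\qquad\hat\kappa-11\eta\ge\kappa-77a.$$

If $\kappa\ge154a$, the length is $O(a/\kappa)$. Otherwise it is at most $2\le308a/\kappa$.

(b) Let $W$ be a fair bit, and write $\xi=2w-1$. Let the base probability of $Z=1$ given $W=w$ be $\frac12+\rho\xi$. Let $c=1/40$.

*The unconfounded models.* For $|\lambda|\le c$, let $Y(0)$ and $Y(1)$ be Bernoulli with means $\frac12$ and $\frac12+\lambda$, independent of everything else. Let $Q_{t,\lambda}$ be the observed law. Then $\kappa=(1-t)\rho/4$, and

$$Q_{t,\lambda}(Z=1,Y=1\mid w)=(\tfrac12+\lambda)\big(\tfrac12+(1-t)\rho\xi\big).$$

Split $[0,\sigma]$ into $m=\lfloor1/(32\delta)\rfloor$ intervals of length $\ell=\sigma/m\le64\sigma\delta$. Put

$$q=\min\big\{c,\ 1/(32\rho\ell^2\sqrt N)\big\}.$$

*The confounded models.* Fix one of these intervals $J$, a point $t_0\in J$, a value $|\mu|\le2c$ and $q'=\pm q$. Define

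$$\psi(t,w)=\big(\tfrac12+\mu+(1-t)q'\big)\big(\tfrac12+(1-t)\rho\xi\big)-q'\rho\xi\,(t-t_0)^2 .$$

The terms in $t^2$ cancel, so $\psi$ is affine in $t$. Keep the law of $(W,Z)$ and the tables for $z=0$ as above. For $z=1$, set

$$f(1,1\mid w)=\psi(0,w),\qquad g(1\mid1,w)=2\psi(1,w)=\tfrac12+\mu-2q'\rho\xi(1-t_0)^2 .$$

Each $f(1,y\mid w)$ is within $5c/2=1/16$ of $\frac12(\frac12+\rho\xi)\in[\frac18,\frac38]$. Each $g(y\mid1,w)$ is within $1/16$ of $\frac12$. So $0\le f\le g$, and Lemma C.1 gives a model. Its effect is $\mu$, because $\xi$ has mean zero. By (5), it has $P(Z=1,Y=1\mid w)=\psi(t,w)$ at leak value $t$.

*Comparison.* Let $t\in J$ and $\lambda=\mu+(1-t)q'\in[-c,c]$. The law of this model differs from $Q_{t,\lambda}$ only in the four cells with $z=1$, by at most $q\rho\ell^2/2$ in each. These cells have $Q_{t,\lambda}$-probability at least $1/20$. So the $\chi^2$ divergence is at most $20q^2\rho^2\ell^4$. Since the Kullback–Leibler divergence is at most $\chi^2$, Pinsker's inequality bounds the $N$-sample total variation by $\sqrt{10N}\,q\rho\ell^2<0.1$.

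By Lemma C.2, the length is at least $q$ with average probability at least $1-4\delta m-0.2>1/2$. This holds for each $J$, hence for $t$ uniform on $[0,\sigma]$, and hence for some fixed $\lambda$. Finally, $\ell\le64\sigma\delta$ shows that $q$ has the stated order. ∎

## D Proofs for 5.3

We use the standard properties of $d$-separation [22]: decomposition, weak union, contraction, and the following two.

- *Composition:* $A\perp_GB\mid D$ and $A\perp_GB'\mid D$ imply $A\perp_GB\cup B'\mid D$.
- *Weak transitivity:* for a single vertex $x$, $A\perp_GB\mid D$ and $A\perp_GB\mid D\cup\{x\}$ imply $A\perp_Gx\mid D$ or $B\perp_Gx\mid D$.

Let $P_t$ be the observed law of the given model at leak value $t$. It satisfies all CI relations entailed by $G$, since the leak changes only the table of $Z$. Let $p$ be the law of $V$, and define

$$h(z,y)=\tfrac12(2z-1)(2y-1),\qquad Q_{t,\lambda}(v,z,y)=P_t(v,z,y)+\tfrac\lambda2\,p(v)h(z,y).$$

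**Lemma D.1 (The perturbation preserves all independences).** Suppose that $G$ has no certificate and that $Q_{t,\lambda}$ is nonnegative. For disjoint observed sets, $A\perp_GB\mid D$ implies $A\perp B\mid D$ under $Q_{t,\lambda}$.

*Proof.* The function $h$ sums to zero over $z$ and over $y$. So every margin that omits $Z$ or $Y$ is unchanged, and we may assume that both lie in $A\cup B\cup D$. By symmetry, it suffices to treat four cases.

*Case 1: $Y\in A$ and $Z\in B$.* Then $Z\perp_GY\mid D$ with $D\subseteq V$. This is a certificate, so the case does not occur.

*Case 2: $Y,Z\in A$.* Write $A=A'\cup\{Z,Y\}$. We have

$$P_t(a',b,d,z,y)=p(b\mid d)\,P_t(a',d,z,y),\qquad p(a',b,d)=p(b\mid d)\,p(a',d).$$

So the corresponding margin of $Q_{t,\lambda}$ is $p(b\mid d)$ times a function that does not involve $b$. This is the required independence.

*Case 3: $Y\in A$ and $D=D'\cup\{Z\}$.* Every $W\in B$ satisfies $W\perp_GY\mid D'\cup\{Z\}$. As there is no certificate, $W\perp_GZ\mid D'$. Composition gives $B\perp_GZ\mid D'$, and contraction gives $B\perp_GA\cup\{Z\}\mid D'$. By Case 2, this independence holds under $Q_{t,\lambda}$. Weak union gives the claim.

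*Case 4: $D=D'\cup\{Y\}$.* A path from $A$ to $B$ that is open given $D'$ consists of ancestors of $A\cup B\cup D'$. It therefore avoids $Y$, and stays open given $D$. Hence $A\perp_GB\mid D'$. By weak transitivity, and after exchanging $A$ and $B$ if needed, $B\perp_GY\mid D'$. Composition gives $B\perp_GA\cup\{Y\}\mid D'$. This independence holds under $Q_{t,\lambda}$ by Cases 1–3, and weak union gives the claim. ∎

**Proof of Theorem 5.6.** (a) Honesty follows from Theorem 5.2. Almost all tables are strictly positive, so every stratum has positive probability.

Under (ii), $\Delta(Z,Y\mid S)=0$. Lemma B.2 then shows that $I_0(S)$ has length $O_P(N^{-1/2})$.

Under (i), consider the polynomials $p_s^2\,\mathrm{Cov}(\mathbf 1\{W=w\},Z\mid s)$ in the base tables. Almost all tables are faithful [17], so at least one of these polynomials is nonzero. Relabeling the values of $W$ and of the variables in $S$ shows that all are nonzero. So for almost all tables, none of them vanishes. The leak multiplies each by $1-t$. Hence the witness $\mathbf 1\{W=w\}$ has $\kappa>0$ for every $t<1$. Its violation $\Delta$ is zero, so Lemma B.2 gives length $O_P(N^{-1/2})$.

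(b) In the given model, let $f$ be the law of $(Z,Y)$ given $V$ without the leak. Let $g$ be the law of $Y(z)$ given $V$. Then $P_t$ has the form (5). Strict positivity gives $f>0$. It also gives $g-f>0$, because this difference is $P(Y(z)=y,\,Z\ne z\mid v)$ without the leak.

Choose $c>0$ so small that, for all $|\mu|\le2c$ and $|q'|\le c$, the tables

$$f+\tfrac12(\mu+q')h,\qquad g+\mu h$$

satisfy the hypotheses of Lemma C.1. The resulting model has effect $\tau+\mu$. By (5), its observed law at leak value $t$ is $Q_{t,\,\mu+(1-t)q'}$.

Let $\mathcal M_\lambda$ be the model with $\mu=\lambda$ and $q'=0$. Property 1 is immediate.

Lemma D.1 gives the first part of property 2. If the given tables are faithful, each dependence is witnessed by a polynomial in $(t,\lambda)$ that is nonzero at $(0,0)$. That polynomial is nonzero almost everywhere, which gives the second part.

Property 3 follows from Lemma C.2 with $q=c$, $J=[0,\sigma]$ and $\zeta=0$. ∎
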